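\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\defeq}{\coloneqq}

\title{A Short Proof of the Universal Bound for\\
Self-Normalized Kullback--Leibler Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of $N$ normalized importance weights yields an estimator of the
Kullback--Leibler (KL) divergence between a target and a proposal.
\citet{pma2026} showed that its upward bias is always less than $\log 2$. We
prove this theorem in a few lines by adding one sample to the pool. The new
sample raises the entropy of the weights by at most $\log 2$. After weighting
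by its likelihood ratio, symmetry and Jensen's inequality bound the expected
entropy of the larger pool from below. The proof needs no auxiliary lemma,
gives the same finite-sample constant as the original, and allows zero weights.
\end{abstract}

\section{Introduction}

Importance sampling represents a target distribution $p$ by weighted draws from
a proposal distribution $q$. We assume only that $\KL(p\|q)<\infty$, so that the
likelihood ratio $w\defeq dp/dq$ exists. For i.i.d.\ samples $X_i\sim q$, the
weights $W_i\defeq w(X_i)$ are nonnegative and satisfy
\begin{equation}\label{eq:moments}
\E[W_i]=1,
\qquad
\E[W_i\log W_i]=\KL(p\|q).
\end{equation}
Logarithms are natural, and $0\log0=0$.

In many applications $w$ is available only up to a constant factor.
Self-normalized importance sampling (SNIS) therefore works with the probability
vector
\[
\bm\lambda\defeq(W_1,\ldots,W_N)/S,
\qquad
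S\defeq W_1+\cdots+W_N .
\]
If $S=0$, let $\bm\lambda$ be any fixed probability vector. This case does not
arise when $p$ and $q$ have a common support. With $H$ denoting Shannon entropy,
the associated estimator of $\KL(p\|q)$ is
\[
\widehat D_N\defeq\sum_{i=1}^N\lambda_i\log(N\lambda_i)=\log N-H(\bm\lambda).
\]

\paragraph{Main Results.}
Our main contribution is a simpler proof of the following result, which is
Theorem~1 of \citet{pma2026}. We state it with the $N$-dependent constant that
their proof gives, and without their common-support assumption, which was
removed by \citet{rowan2026}.

\begin{theorem}[Universal Bias Bound]\label{thm:main}
For all $N\ge1$,
\[
\E[\widehat D_N]
\;\le\;\KL(p\|q)+\log\frac{2N}{N+1}
\;<\;\KL(p\|q)+\log2 .
\]
\end{theorem}

\noindent
The complete proof is in Appendix~\ref{app:main}. It draws one more sample $X_0$,
lets $\bm\mu$ be the vector of all $N+1$ normalized weights, and checks that
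\begin{equation}\label{eq:sandwich}
\log2+\E[H(\bm\lambda)]
\;\ge\;\E[W_0H(\bm\mu)]
\;\ge\;\log(N+1)-\KL(p\|q).
\end{equation}
The left inequality holds because one extra outcome adds at most one bit of
entropy. For the right inequality, symmetry lets us replace $W_0$ by the average
of the $N+1$ weights. This cancels the random denominator of $\bm\mu$, and
Jensen's inequality handles what remains.

The original proof rests on a contraction lemma, which \citet{pma2026} also use
for their Theorem~2 on resampling. That use can be avoided as well. Let $p_N$ be
the law of $X_I$, where, given the samples, $I=i$ with probability $\lambda_i$.

\begin{theorem}[Resampling Bound with a Remainder]\label{thm:resample}
Suppose that $w>0$ holds $q$-almost surely. For all $N\ge1$,
\[
\KL(p_N\|q)\le
\min\bigl\{\E[\widehat D_N],\;\KL(p\|q)-\KL(p\|p_N)\bigr\}.
\]
\end{theorem}

\noindent
Dropping the nonnegative remainder $\KL(p\|p_N)$ recovers their statement. The
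proof, in Appendix~\ref{app:resample}, is independent of that of
Theorem~\ref{thm:main}.

\section{Interpretation and Consequences}

\paragraph{A Planted Target Sample.}
Multiplying by $W_0$ changes the law of $X_0$ from $q$ to $p$. The middle term of
\eqref{eq:sandwich} is thus the expected entropy of a pool of $N$ proposal
samples and one target sample. The right inequality says that the estimator has
no upward bias on such a pool. The left inequality bounds the cost of deleting
the target sample, and this is where $\log2$ comes from.

\paragraph{Vanishing Slack.}
In a large pool the extra sample carries little weight, so deleting it costs
little. The same argument therefore recovers the convergence of expectations in
\citet[Proposition~1]{pma2026} and \citet[Lemma~8]{rowan2026}; see
Appendix~\ref{app:limit}.

\begin{corollary}[Asymptotic Unbiasedness]\label{cor:limit}
As $N\to\infty$, $\E[\widehat D_N]\to\KL(p\|q)$.
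\end{corollary}

\paragraph{Test-Time Alignment.}
In Soft Best-of-$N$ sampling \citep{verdun2025}, $q$ is a base policy, $p$ is its
reward tilt, and $p_N$ is the deployed policy. Theorem~\ref{thm:resample} shows
that the shift $\KL(p_N\|q)$ and the approximation error $\KL(p\|p_N)$ together
fit within the budget $\KL(p\|q)$.

\section{Related Work}

The entropy of normalized weights has long been used to adapt and monitor
importance samplers \citep{cappe2008,cornebise2008}. \citet{phan2024} bounded
$\E[\widehat D_N]$ under boundedness and moment conditions, and \citet{pma2026}
found the universal bound. Their proof (Appendices~B and~C of their paper) tilts
the law of the pool by $N\lambda_1$ and splits the resulting divergence into a
conditional and a marginal part. The conditional part requires the contraction
lemma and a fixed-point analysis of the maps $u\mapsto cu/(u+t)$. The marginal
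part requires a second-moment estimate, obtained from two independent copies of a
sample, an inequality between rational functions, and exchangeability of $N$ and
of $N+1$ weights. Of these ingredients we retain only exchangeability.
\citet[Lemma~8]{rowan2026} extended the bound to $p\ll q$, taking $\bm\lambda$
uniform when $S=0$, by what they describe as a generalization of the same
techniques. We know of no other proof.

Both ingredients of \eqref{eq:sandwich} are familiar. The left inequality comes
from the grouping property of entropy \citep{shannon1948}. The right inequality
is a form of the InfoNCE bound at the optimal critic \citep{oord2018,poole2019}.
It also follows from Proposition~2.1 of \citet{brekelmans2023} together with the
importance-weighted upper bound of \citet{sobolev2019}. We rederive it in one
line, so none of these results is assumed. Pools containing one target sample are
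also standard in particle MCMC \citep{andrieu2010}. What we add is the
observation that grouping transfers this bound from a planted pool of size $N+1$
to an ordinary pool of size $N$.

\section{Conclusion}

The universal bound on $\E[\widehat D_N]$ follows from comparing the pool with a
pool that has one more sample. We do not improve the constant $\log2$. The
experiments of \citet{pma2026} point to an optimal value near $0.15$, and proving
such a bound is left to future work.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $W_0$ be a copy of $W_1$ that is independent of $W_1,\ldots,W_N$, and set
\[
T\defeq W_0+S,
\qquad
\bm\mu=(\mu_0,\ldots,\mu_N)\defeq(W_0,\ldots,W_N)/T,
\]
with $\bm\mu\defeq(1,0,\ldots,0)$ if $T=0$.

\paragraph{Bounding the Entropy from Above.}
Since $\bm\mu=(\mu_0,(1-\mu_0)\bm\lambda)$, expanding the logarithms gives
\begin{equation}\label{eq:group}
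H(\bm\mu)=H(\mu_0,1-\mu_0)+(1-\mu_0)H(\bm\lambda)\le\log2+H(\bm\lambda).
\end{equation}
Multiply by $W_0$, which has mean one and is independent of $\bm\lambda$, and
take expectations:
\begin{equation}\label{eq:upper}
\E[W_0H(\bm\mu)]\le\log2+\E[H(\bm\lambda)].
\end{equation}

\paragraph{Bounding the Entropy from Below.}
By the definition of entropy,
\[
TH(\bm\mu)=T\log T-\sum_{i=0}^NW_i\log W_i .
\]
All terms here are integrable, by \eqref{eq:moments} and
$0\le H(\bm\mu)\le\log(N+1)$. As $H(\bm\mu)$ is a symmetric function of the
i.i.d.\ weights $W_0,\ldots,W_N$, the value of $\E[W_iH(\bm\mu)]$ does not depend
on $i$. Averaging over $i$ gives
\begin{equation}\label{eq:lower}
\E[W_0H(\bm\mu)]
=\frac{\E[TH(\bm\mu)]}{N+1}
=\frac{\E[T\log T]}{N+1}-\KL(p\|q)
\ge\log(N+1)-\KL(p\|q),
\end{equation}
where the last step is Jensen's inequality for $t\log t$, with $\E[T]=N+1$.

By \eqref{eq:upper} and \eqref{eq:lower},
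\[
\E[\widehat D_N]=\log N-\E[H(\bm\lambda)]\le\KL(p\|q)+\log\frac{2N}{N+1},
\]
and $2N/(N+1)<2$. \qed

\section{Proof of Theorem~\ref{thm:resample}}\label{app:resample}

For bounded measurable $f$, symmetry gives $\E[f(X_I)]=\E[N\lambda_1f(X_1)]$.
Hence $r\defeq dp_N/dq$ satisfies
\[
r(X_1)=\E[N\lambda_1\mid X_1]=W_1\,g(W_1),
\qquad
g(t)\defeq\E\!\left[\frac{N}{t+W_2+\cdots+W_N}\right]\quad(t>0).
\]

\paragraph{First Bound.}
This is the data-processing step of \citet{pma2026}. By the conditional Jensen
inequality and symmetry,
\[
\KL(p_N\|q)=\E_q[r\log r]\le\E[N\lambda_1\log(N\lambda_1)]=\E[\widehat D_N].
\]

\paragraph{Second Bound.}
Let $V\defeq w(X)$ with $X\sim p$, and let $\varphi(t)\defeq\log(t\,g(t))$.
Changing measure from $p$ to $q$ gives
\[
\E[g(V)]=\E_q[r]=1,
\qquad
\E[g(V)\varphi(V)]=\E_q[r\log r]=\KL(p_N\|q),
\]
where the integrals converge absolutely because $0<r\le N$. The function $g$ is
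nonincreasing and $\varphi$ is nondecreasing. In particular,
$g(1)\min\{1,t\}\le t\,g(t)\le N$. Since $\log V$ is integrable by
\eqref{eq:moments}, so is $\varphi(V)$.

For an independent copy $V'$ of $V$, monotonicity gives
$(g(V)-g(V'))(\varphi(V)-\varphi(V'))\le0$. Taking expectations yields
Chebyshev's association inequality,
$\E[g(V)\varphi(V)]\le\E[g(V)]\,\E[\varphi(V)]$. As $dp_N/dp=g\circ w$, we
conclude that
\[
\KL(p_N\|q)\le\E[\varphi(V)]=\E[\log V]+\E[\log g(V)]=\KL(p\|q)-\KL(p\|p_N),
\]
as claimed. \qed

\section{Proof of Corollary~\ref{cor:limit}}\label{app:limit}

Use a single i.i.d.\ sequence $W_0,W_1,\ldots$ for all $N$. Keeping the binary
entropy in \eqref{eq:group}, instead of bounding it by $\log2$, the argument of
Appendix~\ref{app:main} gives
\[
\E[\widehat D_N]\le\KL(p\|q)+\E[W_0H(\mu_0,1-\mu_0)].
\]
By the strong law of large numbers, $S/N\to1$ and hence $\mu_0\to0$ almost
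surely. The last expectation tends to zero by dominated convergence, with
dominating variable $W_0\log2$. Thus $\limsup_N\E[\widehat D_N]\le\KL(p\|q)$.

The strong law also shows that, almost surely, $S>0$ for all large $N$ and
\[
\widehat D_N=\frac1S\sum_{i=1}^NW_i\log W_i-\log\frac SN
\;\longrightarrow\;\KL(p\|q).
\]
Since $\widehat D_N\ge0$, Fatou's lemma gives
$\liminf_N\E[\widehat D_N]\ge\KL(p\|q)$. \qed

\end{document}
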